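# EXACT MIXING THRESHOLDS FOR THE UNIFORM RATE OF KERNEL REGRESSION ON RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

Keywords and phrases: random field, kernel regression, bandwidth, strong mixing, uniform convergence.

## ABSTRACT

Let $\{X_{\mathbf n}\}$ be a stationary field on $Z^N$, observed on a rectangle of $\hat{\mathbf n}$ sites with comparable sides. We estimate the regression of $\varphi(X_{\mathbf n})$ on a $\tilde d$-dimensional vector of neighboring values. The strong mixing coefficient of two sets may grow like the power $\tilde k\ge1$ of their size, and it decays like the power $-\theta$ of their distance. We assume moment bounds of order $s>2$, bounded conditional joint densities, Lipschitz smoothness, and a kernel with an integrable radial majorant. On compact sets where the density is positive, the error of the Nadaraya–Watson estimator is almost surely $O\{(\log\hat{\mathbf n}/\hat{\mathbf n}b^{\tilde d})^{1/2}+b\}$, simultaneously for all small bandwidths with $b^{\tilde d}\ge\hat{\mathbf n}^{-\delta}$, provided that

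$$\delta<1-\frac2s,\qquad \frac\theta N>\max\Big\{2,\ \tilde k,\ \frac s{s-2},\ \frac{s/(s-1)+\delta}{1-\delta}\Big\}.$$

The term 2 is redundant when $\delta\ge1/3$. If any of the other inequalities is strictly reversed, the rate can fail by a power of $\hat{\mathbf n}$, even in probability.

## 1 Introduction

Kernel estimators computed from a weakly dependent random field can converge uniformly at the same rate as for independent data. This paper determines how much polynomial mixing is needed for that, in the spatial regression model of Carbon, Francq and Tran (2007), cited below as CFT.

Kernel estimation on lattices was developed by Tran (1990) and Carbon, Tran and Wu (1997). Uniform rates for spatial regression are also given by Lu, Lundervold, Tjøstheim and Yao (2007), by El Machkouri (2007) for fixed designs, by Kurisu (2022) for random sites, and by Jenish (2012) and Yuan and Spindler (2022) under near-epoch dependence. For time series, see Masry (1996) and Hansen (2008). These works give sufficient conditions.

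Let $\{X_{\mathbf i},\mathbf i\in Z^N\}$ be strictly stationary with values in $R^d$, and let $\varphi$ be a real Borel function. Fix distinct nonzero sites $\mathbf e_1,\dots,\mathbf e_\ell$, put $\tilde d=\ell d$, and write

$$Y_{\mathbf i}=\varphi(X_{\mathbf i}),\qquad X_{(\mathbf i)}=(X_{\mathbf i+\mathbf e_1},\dots,X_{\mathbf i+\mathbf e_\ell}),\qquad W(\mathbf i)=\{\mathbf i,\mathbf i+\mathbf e_1,\dots,\mathbf i+\mathbf e_\ell\}.$$

We call $W(\mathbf i)$ the window of $\mathbf i$. Let $f$ be the density of $X_{(\mathbf i)}$, let $r(x)=E\{Y_{\mathbf i}\mid X_{(\mathbf i)}=x\}$, and let $\psi=rf$.

The pairs $V_{\mathbf i}=(Y_{\mathbf i},X_{(\mathbf i)})$ are observed on $I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$, which has $\hat{\mathbf n}$ sites. Limits are taken as $\min n_k\to\infty$ with the ratios $n_j/n_k$ bounded by a fixed constant. For a kernel $K$ and a bandwidth $b$, put

$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}b^{\tilde d}}\sum_{\mathbf i\in I_{\mathbf n}}K\Big(\frac{x-X_{(\mathbf i)}}b\Big),\qquad \psi_{\mathbf n}(x)=\frac1{\hat{\mathbf n}b^{\tilde d}}\sum_{\mathbf i\in I_{\mathbf n}}Y_{\mathbf i}K\Big(\frac{x-X_{(\mathbf i)}}b\Big).$$

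The estimator is $r_{\mathbf n}=\psi_{\mathbf n}/f_{\mathbf n}$, with $0/0=0$. The target rate is $\Psi_{\mathbf n}(b)=\{\log\hat{\mathbf n}/(\hat{\mathbf n}b^{\tilde d})\}^{1/2}$. The letters $C,c$ stand for positive constants that may change from line to line.

Section 2 states the results and compares them with earlier ones. Section 3 contains the lemmas for the upper bound, which is proved in Section 4. The counterexamples are built in Section 5.

## 2 Assumptions and main results

For disjoint finite sets of sites $S,S'$, let $\alpha(S,S')$ be the supremum of $|P(AB)-P(A)P(B)|$ over $A\in\sigma(X_{\mathbf i},\mathbf i\in S)$ and $B\in\sigma(X_{\mathbf i},\mathbf i\in S')$. Distances in $Z^N$ are taken in the maximum norm. The polynomial forms of the conditions of Neaderhouser (1980) and Takahata (1983) are, respectively,

$$\alpha(S,S')\le C\min(|S|,|S'|)\,\mathrm{dist}(S,S')^{-\theta},\tag{2.1}$$

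$$\alpha(S,S')\le C(|S|+|S'|)^{\tilde k}\,\mathrm{dist}(S,S')^{-\theta}.\tag{2.2}$$

Condition (2.1) implies (2.2) with $\tilde k=1$, and so does (2.2) with a smaller exponent. We therefore take $\tilde k\ge1$. Let $D\subset R^{\tilde d}$ be compact.

**Assumption 1.** $K$ is a Lipschitz density with $\int\|u\|K(u)du<\infty$. Moreover $K(u)\le K_0(\|u\|)$, where $K_0$ is bounded and nonincreasing and $\int K_0(\|u\|)du<\infty$.

**Assumption 2.** $f$ and $\psi$ are Lipschitz, and $\inf_Df>0$.

**Assumption 3.** For a given $s>2$, $E|Y_{\mathbf i}|^s<\infty$ and $f(x)E\{1+|Y_{\mathbf i}|^s\mid X_{(\mathbf i)}=x\}\le C$.

**Assumption 4.** Whenever $W(\mathbf i)\cap W(\mathbf j)=\emptyset$, the conditional law of $(X_{(\mathbf i)},X_{(\mathbf j)})$ given $(Y_{\mathbf i},Y_{\mathbf j})$ has a density bounded by $C$.

All of this follows from Assumptions 1–7 of CFT, except for the majorant $K_0$. The majorant exists for every compactly supported kernel and for the Gaussian kernel. Define

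$$\tau^*=\max\Big\{\frac s{s-2},\ \frac{s/(s-1)+\delta}{1-\delta}\Big\}.$$

**Theorem 2.1.** *Suppose that (2.2) and Assumptions 1, 3 and 4 hold, and that*

$$0<\delta<1-2/s,\qquad \theta>N\max\{2,\tilde k,\tau^*\}.\tag{2.3}$$

*(i) Almost surely,*

$$\sup_{\hat{\mathbf n}^{-\delta/\tilde d}\le b\le1}\ \sup_{x\in D}\frac{|f_{\mathbf n}(x)-Ef_{\mathbf n}(x)|+|\psi_{\mathbf n}(x)-E\psi_{\mathbf n}(x)|}{\Psi_{\mathbf n}(b)}=O(1).$$

*(ii) If Assumption 2 also holds, there is $b_0>0$ such that, almost surely,*

$$\sup_{\hat{\mathbf n}^{-\delta/\tilde d}\le b\le b_0}\ \sup_{x\in D}\frac{|r_{\mathbf n}(x)-r(x)|}{\Psi_{\mathbf n}(b)+b}=O(1).$$

CFT require $b=o(\Psi_{\mathbf n}(b))$, which forces $\delta\ge\tilde d/(\tilde d+2)\ge1/3$. In that range $\tau^*>2$, so the term 2 can be deleted from (2.3). The remaining conditions are necessary, apart from the cases of equality.

**Theorem 2.2.** *Fix $N$, $d$, the sites $\mathbf e_1,\dots,\mathbf e_\ell$, and numbers $s>2$, $0<\delta<1$, $\theta>0$, $\tilde k\ge1$. Let $K$ have compact support and satisfy Assumption 1. Let $\varphi$ be the first coordinate, $D=[-1,1]^{\tilde d}$, and $b=b_{\mathbf n}$ with $b_{\mathbf n}^{\tilde d}=\hat{\mathbf n}^{-\delta+o(1)}$. In each case below there are $\eta>0$ and a strictly stationary field satisfying Assumptions 2–4, with $r\equiv0$, such that*

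$$\limsup P\Big(\sup_{x\in D}|r_{\mathbf n}(x)-r(x)|>\hat{\mathbf n}^{\eta}\Psi_{\mathbf n}(b_{\mathbf n})\Big)>0.\tag{2.4}$$

*(i) If $\delta>1-2/s$, the field can be chosen i.i.d.*

*(ii) If $\theta<N\tau^*$, the field can be chosen to satisfy (2.1), and hence (2.2).*

*(iii) If $\theta<N\tilde k$, the field can be chosen to be bounded, to satisfy (2.2), and to have any $2\ell+2$ of its variables independent.*

The choice $b=(\log\hat{\mathbf n}/\hat{\mathbf n})^{1/(\tilde d+2)}$ in Theorem 2.1 gives the optimal Lipschitz rate of Stone (1982).

**Corollary 2.3.** *Suppose that (2.2) and Assumptions 1–4 hold with $s>\tilde d+2$ and*

$$\theta>N\max\Big\{\tilde k,\ \frac s{s-2},\ \tilde d+1+\frac{\tilde d+2}{2s-2}\Big\}.$$

*With this bandwidth, $\sup_D|r_{\mathbf n}-r|=O\{(\log\hat{\mathbf n}/\hat{\mathbf n})^{1/(\tilde d+2)}\}$ a.s.*

For bounded $\varphi$ and $\delta=\tilde d/(\tilde d+2)$, the almost sure rate is obtained when $\theta/N$ exceeds the following values.

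| Mixing condition | CFT, Theorem 2.2 | Corollary 2.3 |
|---|---|---|
| (2.1) | $\tilde d^2+5\tilde d+5$ | $\tilde d+1$ |
| (2.2) | $(\tilde d+1)(\tilde d+3)+(\tilde d+2)\tilde k$ | $\max(\tilde d+1,\tilde k)$ |

For a real field on $Z^2$ with eight neighbors, under (2.1), the requirement falls from $\theta>218$ to $\theta>18$.

Two features of the threshold appear to be new. First, $\tilde k$ enters through a maximum, whereas blocking arguments add a multiple of $\tilde k$ to the other requirements. Thus Takahata's condition costs nothing beyond Neaderhouser's as long as $\tilde k\le\tau^*$.

Second, $\tau^*$ is smaller than the usual trade-off between moments and mixing suggests. For strongly mixing sequences, the Fuk–Nagaev inequality of Rio (2017, Chapter 6) has a term of order $n\lambda^{-s(1+\theta)/(s+\theta)}$ at deviation $\lambda$. Even if the supremum over $x$ cost nothing, making this term small at $\lambda=n^{(1-\delta)/2}$ would require $\theta>(1+\delta)/(1-\delta-2/s)$. That bound exceeds $\tau^*$ and explodes as $\delta\uparrow1-2/s$, while $\tau^*$ stays bounded. The gain comes from Assumption 4, through Lemma 3.2.

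For independent data, uniformity in the bandwidth and the exponent $1-2/s$ are found in Einmahl and Mason (2005). Theorem 2.2(i) is the familiar effect of one large response. We include it because Theorem 2.2(i) of CFT admits $\delta<1-1/s$ for large $\theta$, and the part $\delta>1-2/s$ of that range has to be removed. Their block length (5.11) contains $B_{\mathbf n}^{-1/N}$, but the proof of their Lemma 5.5 uses $B_{\mathbf n}^{-1/(2N)}$.

We do not settle the cases of equality in (2.3). Nor do we treat the bandwidths with $\hat{\mathbf n}b^{\tilde d}=\hat{\mathbf n}^{o(1)}$ that CFT allow under exponential mixing.

## 3 Preliminary lemmas

The hypotheses of Theorem 2.1(i) are in force in Sections 3 and 4. Put

$$\tau=\frac\theta N,\qquad a=\frac{1-\delta}2,\qquad\gamma=1+\frac1{2s-2},\qquad\varsigma=s\Big(1-\frac1\tau\Big).$$

Then (2.3) says that

$$a>1/s,\qquad\tau>\max(2,\tilde k),\qquad\varsigma>2,\qquad(1+\tau)a>\gamma.\tag{3.1}$$

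Windows have bounded size and diameter, so $\{V_{\mathbf i}\}$ also satisfies (2.2). Each window meets at most $(\ell+1)^2$ windows.

Let $0<\bar b\le1$ and $v=\bar b^{\tilde d}$. Let $\bar D$ be a $\bar b$-net of $D$ with at most $C/v$ points. The function $\bar K(u)=K_0((\|u\|-1)_+)$ is bounded and integrable. Put $k_{\mathbf i}(x)=\bar K\{(x-X_{(\mathbf i)})/\bar b\}$. Then

$$K\{(x'-X_{(\mathbf i)})/b\}\le k_{\mathbf i}(x)\qquad\text{if }b\le\bar b\text{ and }\|x-x'\|\le\bar b.\tag{3.2}$$

**Lemma 3.1.** *The following bounds hold uniformly in $x$ and $\bar b$.*

*(i) If each $g_{\mathbf i}$ is a function of $V_{\mathbf i}$ with $|g_{\mathbf i}|\le|Y_{\mathbf i}|k_{\mathbf i}(x)$, then $\mathrm{var}(\sum_{\mathbf i\in B}g_{\mathbf i})\le Cv|B|$ for every finite set $B$.*

*(ii) Let $H\ge1$, $\zeta_{\mathbf i}=|Y_{\mathbf i}|I\{|Y_{\mathbf i}|>H\}k_{\mathbf i}(x)$ and $|B|=m$. Let $\Pi_B$ be the sum of $\zeta_{\mathbf i}\zeta_{\mathbf j}$ over the ordered pairs in $B$ with disjoint windows. Then*

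$$E\Pi_B\le Cv^2(m^2H^{2-2s}+mH^{2-\varsigma}).$$

**Proof.** Let $A_{\mathbf i}^0=\{|Y_{\mathbf i}|\le1\}$ and $A_{\mathbf i}^h=\{2^{h-1}<|Y_{\mathbf i}|\le2^h\}$ for $h\ge1$. Assumption 3 gives $P(A_{\mathbf i}^h)\le C2^{-sh}$ and $E\{k_{\mathbf i}I(A_{\mathbf i}^h)\}\le Cv2^{-sh}$.

Fix $h,h'$, and put $y=2^{-s(h+h')}$ and $\alpha_{\mathbf{ij}}=\|\mathbf i-\mathbf j\|^{-\theta}$. For disjoint windows, Assumption 4, mixing and the Cauchy–Schwarz inequality give

$$E\{k_{\mathbf i}k_{\mathbf j}I(A_{\mathbf i}^hA_{\mathbf j}^{h'})\}\le Cv^2P(A_{\mathbf i}^hA_{\mathbf j}^{h'})\le Cv^2\{y+\min(\alpha_{\mathbf{ij}},y^{1/2})\}.\tag{3.3}$$

For $0<z\le1$ we also have

$$\sum_{\mathbf j\ne\mathbf i}\min(\alpha_{\mathbf{ij}},z)\le Cz^{1-1/\tau}.\tag{3.4}$$

Hence

$$E\Pi_B\le Cv^2\sum_{2^h,2^{h'}>H}2^{h+h'}\{m^22^{-s(h+h')}+m2^{-\varsigma(h+h')/2}\},$$

which proves (ii).

For (i), combine (3.3) with the inequality $|\mathrm{cov}(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty$. For disjoint windows this gives

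$$|\mathrm{cov}\{g_{\mathbf i}I(A_{\mathbf i}^h),g_{\mathbf j}I(A_{\mathbf j}^{h'})\}|\le C2^{h+h'}\{\min(\alpha_{\mathbf{ij}},v^2y)+v^2\min(\alpha_{\mathbf{ij}},y^{1/2})\}.$$

By (3.4) and $\tau>2$, the sum over $\mathbf j$ is at most $Cv2^{(1-\varsigma/2)(h+h')}$, which is summable in $h,h'$. Each of the boundedly many other $\mathbf j$ contributes at most $E(Y_{\mathbf i}^2k_{\mathbf i}^2)\le Cv$. □

The next lemma allows the truncation level to depend on the size of the block. Put $\lambda=(nv)^{1/2}$. When $n^{-\delta}\le v\le1$, we have $n^a\le\lambda\le n^{1/2}$.

**Lemma 3.2.** *Let $\epsilon>0$ satisfy $1/s+2\epsilon<a$, and put $\eta=\epsilon\min(1,\varsigma-2)/3$. Let $n^{-\delta}\le v\le1$, and let a set $Q$ of $n$ sites be partitioned into blocks of $m$ sites. Define $\zeta_{\mathbf i}=\zeta_{\mathbf i}(x)$ as above with*

$$H=H_m:=n^\epsilon m^{\gamma-1}.$$

*For large $n$, outside an event of probability at most $Cn^{-\eta}$, we have $\max_Q|Y_{\mathbf i}|\le n$ and*

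$$\sum_{\mathbf i\in B}\{\zeta_{\mathbf i}(x)+E\zeta_{\mathbf i}(x)\}\le\lambda n^{-\eta}\quad\text{for all blocks }B\text{ and all }x\in\bar D.$$

**Proof.** The expectations add up to at most $CmvH^{1-s}\le Cvm^{1/2}n^{-\epsilon}\le C\lambda n^{-\epsilon}$.

Outside an event of probability $Cn^{-s\epsilon}$, we have $\max_Q|Y_{\mathbf i}|\le n^{1/s+\epsilon}$. In that case $Z=\sum_B\zeta_{\mathbf i}$ satisfies $Z^2\le\Pi_B+Cn^{1/s+\epsilon}Z$. Since $n^{1/s+\epsilon}=o(\lambda n^{-\eta})$, the inequality $Z>\lambda n^{-\eta}/2$ forces $\Pi_B>\lambda^2n^{-2\eta}/8$. There are at most $Cn/(mv)$ pairs $(B,x)$. By Lemma 3.1(ii) and Markov's inequality, the probability that this occurs for one of them is at most

$$Cn^{2\eta}(mH^{2-2s}+H^{2-\varsigma})\le Cn^{2\eta}(n^{-2\epsilon}+n^{-\epsilon(\varsigma-2)})\le Cn^{-\eta}.\qquad\square$$

**Lemma 3.3.** *Let $J\ge1$ and $L=1+40J^{3/2}$. If $Z$ is a finite sum of independent variables bounded in modulus by $u$, and $|EZ|\ge Lu$, then $P(|Z|\le u)\le1/(4J)$.*

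**Proof.** Let $\sigma^2=\mathrm{var}Z$. If $\sigma\le20Ju$, use Chebyshev's inequality. Otherwise, by the Berry–Esseen theorem, the standardized sum is within Kolmogorov distance $2u/\sigma$ of the normal law. Then $P(|Z|\le u)\le5u/\sigma\le1/(4J)$. □

The following lemma replaces the union bound over a grid. It rests on the Hilbert space covariance inequality of Dehling and Philipp (1982), which we use in this form. If $\xi,\xi'$ are finitely valued Euclidean vectors with squared norms at most $y$ and strong mixing coefficient at most $\alpha$, then

$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le8\alpha y.\tag{3.5}$$

Indeed, the bilinear form with matrix $P(\xi=z,\xi'=z')-P(\xi=z)P(\xi'=z')$ is at most $4\alpha$ on sign vectors. By Grothendieck's inequality, replacing signs by vectors of the unit ball costs a factor smaller than 2 (Krivine, 1979).

**Lemma 3.4.** *Given $A,\rho>0$, there are $J$ and $C$ with the following property. Let $n\ge2$, $|T|\le n^A$ and $\alpha\ge n^{-A}$. Let $G_1,\dots,G_J$ be random subsets of $T$ with $P(t\in G_j)\le n^{-\rho}$ for all $t,j$. Suppose that any two disjoint subfamilies have strong mixing coefficient at most $\alpha$. Then*

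$$P(G_1\cap\dots\cap G_J\ne\emptyset)\le Cn^\rho\alpha.$$

**Proof.** Put $J_0=\lceil A/\rho\rceil$, $J=2^{J_0+1}J_0$ and $G_I=\bigcap_{j\in I}G_j$. Separating $J_0$ of the events one at a time gives

$$P(t\in G_I)\le n^{-\rho J_0}+J_0\alpha\le(J_0+1)\alpha\qquad\text{if }|I|\ge J_0.$$

Let $y_l=n^{A-l\rho}$, and let $\pi_l$ be the maximum of $P(|G_I|>y_l)$ over $|I|=2^lJ_0$. Then $\pi_0=0$.

Take disjoint $I,I'$ of size $2^lJ_0$. Let $\xi\in R^T$ be the indicator vector of $G_I$ if $|G_I|\le y_l$, and zero otherwise. Define $\xi'$ from $I'$ in the same way. Then $\langle E\xi,E\xi'\rangle\le(J_0+1)\alpha y_l$, so (3.5) gives $E\langle\xi,\xi'\rangle\le(J_0+9)\alpha y_l$. By Markov's inequality,

$$\pi_{l+1}\le2\pi_l+(J_0+9)\alpha n^\rho.$$

Since $y_{J_0+1}<1$, the result follows. □

We now pass from small blocks to their union. As in the inequality of Hoffmann-Jørgensen (1974), a large sum of small terms must have several large parts. Here each part is detected from a sparse sample of sites, which keeps the size factor in (2.2) small.

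Let $\xi_{\mathbf i}(t)$, $t\in T$, be real functions of $V_{\mathbf i}$, and write $S_B(t)=\sum_{\mathbf i\in B}\xi_{\mathbf i}(t)$. Let $\mathcal B$ be a finite family of blocks at mutual distance at least $\Delta$. Suppose each block is partitioned into strata of $w$ sites, with $q$ strata in all. A *sample* is a set obtained by selecting some of the blocks and taking one site from each of their strata.

**Lemma 3.5.** *Given $A\ge\tau$ and $\rho>0$, there is $C_*$ with the following property. Let $n\ge2$, $|T|\le n^A$, $1\le\Delta^N\le n$ and $u>0$. Suppose that*

*(a) either $w=1$, or $w|\xi_{\mathbf i}(t)|\le u$ for all $\mathbf i,t$;*

*(b) $P(w|S_F(t)|>u)\le n^{-\rho}$ for every sample $F$ and every $t$.*

*Then*

$$P\Big(\max_{B\in\mathcal B,\,t}|S_B(t)|\le u,\ \ \max_t\Big|\sum_{B\in\mathcal B}S_B(t)\Big|>C_*u\Big)\le C_*n^\rho q^{\tilde k}\Delta^{-\theta}.$$

**Proof.** Take $J$ from Lemma 3.4, $L$ from Lemma 3.3, and $C_*\ge JL^2$. Give each block a uniform color in $\{1,\dots,J\}$ and choose a uniform site in each stratum. All these choices are independent of each other and of the field. Let $F_j$ be the set of chosen sites in blocks of color $j$, and put $G_j=\{t:w|S_{F_j}(t)|>u\}$.

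Fix a realization of the field in the event to be bounded, and a point $t$ with $|\sum_BS_B(t)|>C_*u$. Let $Z_j$ be the sum of $S_B(t)$ over the blocks of color $j$. It is a sum of independent terms bounded by $u$, and its mean has modulus at least $L^2u$. Lemma 3.3, with $Lu$ in place of $u$, shows that $|Z_j|>Lu$ except with probability $1/(4J)$.

Now fix the colors as well. If $w=1$, then $wS_{F_j}(t)=Z_j$. Otherwise $wS_{F_j}(t)$ is a sum of independent terms bounded by $u$, with mean $Z_j$, and Lemma 3.3 applies again. Altogether $t\in\bigcap_jG_j$ with conditional probability at least $1/2$. The probability to be bounded is therefore at most $2P(\bigcap_jG_j\ne\emptyset)$.

Finally, condition instead on the colors and chosen sites. The sets $F_j$ are samples at mutual distance at least $\Delta$, with at most $q$ sites in all. Lemma 3.4 applies with $\alpha=Cq^{\tilde k}\Delta^{-\theta}\ge n^{-A}$. □

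The last lemma is the coupling of Rio (1995), applied successively; see also Rio (2017, Chapter 5).

**Lemma 3.6.** *Let $Z_1,Z_2,\dots$ be a finite sequence with values in $[-u,u]$. Suppose that the strong mixing coefficient between each term and its predecessors is at most $\alpha$. On an enlarged probability space there are independent $Z_i^*$, with $Z_i^*$ distributed as $Z_i$, such that $E|Z_i-Z_i^*|\le4u\alpha$.*

## 4 Proof of Theorem 2.1

For part (i) it suffices to treat $\psi_{\mathbf n}$, since Assumptions 3 and 4 remain true for $\varphi\equiv1$. By (3.1) we can choose $\epsilon$, with $1/\epsilon$ an integer larger than 3, such that

$$\frac1s+3\epsilon<a,\qquad(2+3\tilde k+4\tau)\epsilon<\Xi:=\min\Big\{\tau-\tilde k,\ \frac{(1+\tau)(a-2\epsilon)}\gamma-1\Big\}.\tag{4.1}$$

Let $\eta$ be as in Lemma 3.2. Let $U$ be a large integer, $Q=\{1,\dots,2^U\}^N$ and $n=2^{NU}$. Fix $\bar b$ with $n^{-\delta}\le v\le1$. The constants below do not depend on $U$ or $\bar b$.

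**Step 1. Discretization and truncation.** For $t=(x,b,\mathbf n)$ with $x\in D$, $\bar b/2\le b\le\bar b$ and $I_{\mathbf n}\subset Q$, let $\xi_{\mathbf i}(t)$ be the centered version of

$$Y_{\mathbf i}K\{(x-X_{(\mathbf i)})/b\}I\{\mathbf i\in I_{\mathbf n}\}.$$

We shall prove that

$$P\Big(\sup_t|S_Q(t)|>C\lambda(\log n)^{1/2}\Big)\le Cn^{-\eta}.\tag{4.2}$$

The kernel is Lipschitz and $K_0(y)\le C/y$. Hence, for $b,b'\in[\bar b/2,\bar b]$ and all $z$,

$$\Big|K\Big(\frac{x-z}b\Big)-K\Big(\frac{x'-z}{b'}\Big)\Big|\le C\frac{\|x-x'\|}{\bar b}+C\Big(\frac{|b-b'|}{\bar b}\Big)^{1/2}.$$

So for a fixed $A\ge\tau$, there is a set $T$ of at most $n^A$ parameters that approximates all the kernel weights within $n^{-2}$. When $\max_Q|Y_{\mathbf i}|\le n$, restricting $t$ to $T$ changes the supremum in (4.2) by at most $C$.

Put $R=1/\epsilon-3$ and $m_j=2^{Nj\lfloor\epsilon U\rfloor}$ for $0\le j\le R$. Then

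$$m_0=1,\qquad m_j\le n^\epsilon m_{j-1},\qquad cn^{1-3\epsilon}\le m_R\le n^{1-3\epsilon}.$$

Partition $Q$ into dyadic cubes of $m_j$ sites, called $j$-cubes. Let $M_j$ be the maximum of $|S_B(t)|$ over $j$-cubes $B$ and $t\in T$. The $j$-cubes fall into $2^N$ classes according to the parities of their positions. Two cubes of the same class are at distance at least $m_j^{1/N}$.

Define $\xi^j_{\mathbf i}$ and $S^j_B$ like $\xi_{\mathbf i}$ and $S_B$, with $Y_{\mathbf i}I\{|Y_{\mathbf i}|\le H_{m_j}\}$ in place of $Y_{\mathbf i}$. By Lemma 3.2 and (3.2), there is an event $\Omega_0$ of probability at least $1-Cn^{-\eta}$ on which $\max_Q|Y_{\mathbf i}|\le n$ and

$$\sum_{\mathbf i\in B}|\xi_{\mathbf i}(t)-\xi_{\mathbf i}^j(t)|\le\lambda n^{-\eta}\quad\text{for all }j\le R,\text{ all }j\text{-cubes }B\text{ and all }t.\tag{4.3}$$

**Step 2. Induction on the scale.** Take $C_*$ from Lemma 3.5 with $\rho=\epsilon$, and put $u_j=2(2^{N+1}C_*+1)^j\lambda n^{-\eta}$. Fix $j$ and write $m=m_j$.

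Suppose first that $m^\gamma<\lambda n^{-2\epsilon}$, which includes $j=0$. For every $j$-cube, $|S_B^j(t)|\le CmH_m\le C\lambda n^{-\epsilon}$. Thus $M_j\le u_j$ on $\Omega_0$.

Suppose now that $m^\gamma\ge\lambda n^{-2\epsilon}$. We claim that

$$P(\Omega_0,\ M_{j-1}\le u_{j-1},\ M_j>u_j)\le Cn^{-\epsilon}.\tag{4.4}$$

Let $w$ be the largest power of 2 not exceeding $n^{-3\epsilon}\min(\lambda m^{1-\gamma},n/m)$. We have $w\ge1$, by (4.1), $\gamma-1\le1/s$ and $m\le n^{1-3\epsilon}$. Also $w\le n^{-\epsilon}m\le m_{j-1}$. Hence each $(j-1)$-cube can be partitioned into strata of $w$ sites.

Let $\mathcal B$ consist of the $(j-1)$-cubes of one class inside one $j$-cube. We apply Lemma 3.5 to $\xi^j_{\mathbf i}$ with $u=2u_{j-1}$. Condition (a) holds because $w|\xi^j_{\mathbf i}|\le CwH_m\le C\lambda n^{-2\epsilon}$. For a sample $F$, Lemma 3.1(i) gives

$$\mathrm{var}\{wS^j_F(t)\}\le Cwmv\le C\lambda^2n^{-3\epsilon},$$

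so (b) follows from Chebyshev's inequality. Furthermore,

$$q\le m/w\le2n^{3\epsilon}\max(m^\gamma/\lambda,\ m^2/n),\qquad\Delta^N=m_{j-1}\ge mn^{-\epsilon}.$$

By (4.3), the event in (4.4) implies the event of Lemma 3.5 for one of the $2^Nn/m$ families $\mathcal B$. Its probability is therefore at most

$$Cn^{(1+3\tilde k+\tau)\epsilon}\,\Phi(m),\qquad\text{where}\quad\Phi(m)=nm^{-1-\tau}\max(m^\gamma/\lambda,\ m^2/n)^{\tilde k}.$$

The function $\log\Phi$ is convex in $\log m$. It is thus enough to bound $\Phi$ at $m_*=(\lambda n^{-2\epsilon})^{1/\gamma}$ and at $n$. Since $m_*\le\lambda\le n^{1/2}$, we get $\Phi(m_*)\le nm_*^{-1-\tau}\le n^{-\Xi}$. Since $n^{\gamma-1}\le\lambda$, we get $\Phi(n)=n^{\tilde k-\tau}\le n^{-\Xi}$. Together with (4.1), this proves (4.4). These two endpoints are the reason why $\tilde k$ enters (2.3) through a maximum.

The number of scales is fixed, so

$$P(M_R>u_R)\le Cn^{-\eta},\qquad u_R\le C\lambda n^{-\eta}.\tag{4.5}$$

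**Step 3. The whole cube.** Let $F$ be a union of $R$-cubes of one class, and fix $t\in T$. For the cubes $B\subset F$, put $Z_B=S_B(t)I\{|S_B(t)|\le u_R\}$. Lemma 3.6 and (4.1) provide independent $Z_B^*$ with

$$\sum_BE|Z_B-Z_B^*|\le C\frac n{m_R}u_Rn^{\tilde k}m_R^{-\tau}\le Cu_Rn^{-\epsilon}.$$

Lemma 3.1(i) gives $\sum_BEZ_B^2\le C\lambda^2$. Put $\mu=\sum_BEZ_B$. Apply Bernstein's inequality to the $Z_B^*$, Markov's inequality to the coupling error, and (4.5). For $C'$ large this yields

$$P\big(|S_F(t)-\mu|>C'\lambda(\log n)^{1/2}\big)\le Cn^{-\eta}.$$

Chebyshev's inequality gives $P(|S_F(t)|>C\lambda)\le1/2$, and so $|\mu|\le C\lambda(\log n)^{1/2}$. Consequently, for $u=C''\lambda(\log n)^{1/2}$ with $C''$ large, we have $P(|S_F(t)|>u)\le n^{-\eta/2}$, uniformly in $F$ and $t$.

Apply Lemma 3.5 to each class of $R$-cubes, with this $u$, $w=1$ and $\rho=\eta/2$. We obtain

$$P\Big(M_R\le u,\ \max_{t\in T}|S_Q(t)|>Cu\Big)\le Cn^{\eta/2+\tilde k}m_R^{-\tau}\le Cn^{-\epsilon}.$$

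With (4.5) and Step 1, this proves (4.2).

**Step 4. Conclusion.** For each $U$ there are $O(U)$ dyadic values of $\bar b$ with $n^{-\delta}\le v\le1$, and $\sum_UU2^{-NU\eta}<\infty$. By the Borel–Cantelli lemma, almost surely none of the corresponding events in (4.2) occurs for large $U$. Given $\mathbf n$, choose $U$ with $2^{U-1}<\max n_k\le2^U$. Then $cn\le\hat{\mathbf n}\le n$, and division by $\hat{\mathbf n}b^{\tilde d}$ gives (i).

Under Assumption 2, $|Ef_{\mathbf n}-f|+|E\psi_{\mathbf n}-\psi|\le Cb\int\|u\|K(u)du$. If $b_0$ is small, it follows that eventually $\inf_Df_{\mathbf n}\ge\inf_Df/2$ for all the bandwidths in (ii). The function $r$ is bounded on $D$, and

$$r_{\mathbf n}-r=\{\psi_{\mathbf n}-\psi-r(f_{\mathbf n}-f)\}/f_{\mathbf n}.$$

This gives (ii). □

## 5 Additional lemmas and proof of Theorem 2.2

We keep the notation $\tau,a,\gamma$, but no longer assume (3.1). The sets $I_{\mathbf n}$ are now cubes, and $n=\hat{\mathbf n}$, $b=b_{\mathbf n}$, $v=b^{\tilde d}$. Thus $nv=n^{2a+o(1)}$. Choose $u_0$, $c_0>0$ and a cube $\Gamma$ centered at the origin such that $K(u_0-u)\ge c_0$ for $u\in\Gamma$.

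**Lemma 5.1.** *Condition on all the ingredients of a field except one fair sign $\varepsilon$. Suppose that $\varepsilon$ enters only as a factor of some first coordinates of modulus at least 2. For large $n$ and $x\in D$, the kernel weights at $x$ do not depend on $\varepsilon$, and $nv\psi_{\mathbf n}(x)=\varepsilon Z+Z'$ with $Z,Z'$ free of $\varepsilon$. If*

$$|Z|\ge n^{a+2\eta}\quad\text{and}\quad f_{\mathbf n}(x)\le\log n,\tag{5.1}$$

*then $|r_{\mathbf n}(x)|>n^\eta\Psi_{\mathbf n}(b)$ with conditional probability at least $1/2$.*

**Proof.** For small $b$, a regressor with a coordinate of modulus at least 2 has weight zero at every $x\in D$. Also $|\varepsilon Z+Z'|\ge|Z|$ for at least one value of $\varepsilon$. Finally, $\Psi_{\mathbf n}(b)=n^{-a+o(1)}$. □

Part (iii) needs signs that look independent on small sets but sometimes have a large sum. That symmetric laws with small bias can have heavy tails was shown by Derksen, Ivanov, Lee and Viola (2024), building on O'Donnell and Zhao (2018). The next lemma is a version of this phenomenon. The use of duality and hypercontractivity also comes from that literature.

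**Lemma 5.2.** *Let $\kappa,\nu$ be positive integers, $1\le\omega\le\nu^{1/2}$, and $0<\pi\le(3\omega)^{-\kappa}/2$. Let $P_\vartheta$ be the law of $\nu$ independent signs of mean $\vartheta=\omega\nu^{-1/2}$. There is a probability $P'$ on $\{-1,1\}^\nu$ such that, under $\pi P_\vartheta+(1-\pi)P'$:*

*(a) any $\kappa$ coordinates are independent fair signs;*

*(b) the law of any $q$ coordinates is within total variation distance $(2q\omega^2/\nu)^{\kappa/2}$ of the uniform law.*

**Proof.** Norms and $E$ refer to the uniform law. Let $G$ be a multilinear polynomial of degree at most $\kappa$. Bonami's inequality $\|G\|_4\le3^{\kappa/2}\|G\|_2$ (O'Donnell, 2014, Chapter 9) and Hölder's inequality give $\|G\|_2\le3^\kappa\|G\|_1$. Applying the Cauchy–Schwarz inequality to the coefficients of $G$, we get

$$\Big|\int G\,dP_\vartheta\Big|\le\Big\{\sum_{l\le\kappa}\binom\nu l\vartheta^{2l}\Big\}^{1/2}\|G\|_2\le2(3\omega)^\kappa\|G\|_1.$$

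By the Hahn–Banach theorem there is a function $\phi$ with $|\pi\phi|\le1$ and $E(\phi G)=\int G\,dP_\vartheta$ for all such $G$. Averaging over permutations makes $\phi$ symmetric. Let $P'$ have density $(1-\pi\phi)/(1-\pi)$.

The Fourier coefficients of the mixture vanish in degrees $1,\dots,\kappa$, which is (a). By symmetry and Parseval's identity, a coefficient of $\pi\phi$ of degree $l$ has square at most $1/\binom\nu l$. If $y=q\omega^2/\nu\le1/2$, the $\chi^2$ distance of the marginal from the uniform law is therefore at most

$$2\sum_{\kappa<l\le q}\binom ql\Big\{\vartheta^{2l}+\binom\nu l^{-1}\Big\}\le4\sum_{l>\kappa}y^l\le4y^\kappa.$$

This gives (b). For $y>1/2$, (b) is trivial. □

**Proof of Theorem 2.2(i).** Choose $s_1>s$ and $h$ with $a<h<1/s_1$. Let the $X_{\mathbf i}$ be i.i.d. with density

$$g(x)=c\prod_{k=1}^d(1+|x_k|)^{-1-s_1}.\tag{5.2}$$

Assumptions 2–4 hold and $r\equiv0$. There are $cn$ sites of $I_{\mathbf n}$ with disjoint windows. With probability tending to one, one of them has $|Y_{\mathbf i}|>n^h$ and $X_{(\mathbf i)}\in[-1/2,1/2]^{\tilde d}$. The first such site is determined by the absolute values of the coordinates.

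Let $\varepsilon$ be the sign of its response, and let $x=X_{(\mathbf i)}+bu_0$. Then $Z\ge c_0n^h$. Theorem 2.1(i), with $\varphi\equiv1$ and a large moment exponent, shows that $\sup_Df_{\mathbf n}=O(1)$ a.s. Lemma 5.1 now gives (2.4). □

**A common construction.** For (ii) and (iii) we superpose independent stationary fields $X^{(1)},X^{(2)},\dots$, called levels. Level $j$ is designed for one sample size $n=n_j$. We take $n_j$ so large that $2^j\le\log n_j$ and that the estimates below hold. Let $\Lambda_{\mathbf i}$ be i.i.d. labels, independent of the levels, with $P(\Lambda_{\mathbf i}=j)=2^{-j}$. Put

$$X_{\mathbf i}=X_{\mathbf i}^{(\Lambda_{\mathbf i})}.$$

A given window has all its labels equal to $j$ with probability $2^{-j(\ell+1)}=n_j^{-o(1)}$.

Let $\beta_j(S,S')$ be the total variation distance between the law of $(X^{(j)}_S,X^{(j)}_{S'})$ and the product of its two marginals. Total variation is subadditive over independent products and does not increase under maps. Hence

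$$\alpha(S,S')\le\sum_j\beta_j(S,S').\tag{5.3}$$

A level has parameters $p$ and $L$, and we write $m=L^N$ and $\Delta_0=4\max_k\|\mathbf e_k\|+1$. Each site is independently a *seed* with probability $p$. A seed $\mathbf o$ is *active* if no other seed lies within distance $3\Delta_0L$. Its *centers* are then the $m$ sites of $\mathbf o+\Delta_0\{1,\dots,L\}^N$. Distinct centers are at least $\Delta_0$ apart, so any window meets the window of at most one center.

The level is obtained from an i.i.d. background field by modifying the windows of the centers, using independent marks attached to the seeds. The rules below commute with translations. Each level is therefore stationary, and $\beta_j(S,S')=0$ when $\mathrm{dist}(S,S')>CL$.

**Proof of Theorem 2.2(ii).** Take $L=\lceil n^{\mu/N}\rceil$ and $H=n^h$, with $\mu,h>0$ chosen according to one of two cases.

*Case A: $\tau<\{s/(s-1)+\delta\}/(1-\delta)$, that is, $(1+\tau)a<\gamma$.* Choose $\mu$ with $a/\gamma<\mu<\min\{a,1/(1+\tau)\}$. Then $a-\mu<(2a-\mu)/(2s)$. So we can choose $h>a-\mu$ and $s_1>s$ with $\mu+2s_1h<2a$. Put $\chi=1$ and $p=1/n$. Then

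$$pmH^{2s_1}/v\to0.\tag{5.4}$$

*Case B: $\tau<s/(s-2)$.* The numbers $2a/(1+\tau)$ and $2a\tau/\{s(1+\tau)\}$ have sum greater than $a$. Take $\mu$ and $h$ slightly below them, respectively. Put $s_1=s+1$, $\chi=v$ and $p=1/(nv)$.

In both cases, for $n=n_j$ large,

$$\mu+h>a,\qquad p\chi=1/n,\qquad pm^{1+\tau}\le2^{-j},\qquad pmH^s\le1,\qquad m\le nv.\tag{5.5}$$

The background has density (5.2). Let $g_1$ be an even Lipschitz density supported in $[-1/2,1/2]$. Each seed carries a fair sign $\varepsilon$ and a point $z\in R^{\tilde d}$ with i.i.d. coordinates of density $g_1$. It is declared *special* with probability $\chi$. At each center $\mathbf c$ of an active seed:

- the first coordinate at $\mathbf c$ is replaced by $\varepsilon H(3/2+\zeta_{\mathbf c})$, where $\zeta_{\mathbf c}$ has density $g_1$;
- if the seed is special, the regressor of $\mathbf c$ is replaced by $z+bU_{\mathbf c}$, where $U_{\mathbf c}$ is uniform on $\Gamma$.

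All these ingredients are independent.

*Mixing.* Outside an event of probability $C|S|pm$, the level agrees on $S$ with the background. The background on $S$ is independent of the level on $S'$. The same holds with $S$ and $S'$ exchanged, so by (5.5),

$$\beta_j(S,S')\le C2^{-j}\min(|S|,|S'|)L^{-\theta}I\{\mathrm{dist}(S,S')\le CL\}.$$

With (5.3), this gives (2.1).

*Assumptions 2 and 3.* Condition on the labels, on the seeds, and on which seeds are special. The variables of one window are then independent. Their densities are even, uniformly bounded and uniformly Lipschitz. Hence $f$ is Lipschitz, $r\equiv0$, and the conditional expression in Assumption 3 is at most $C(1+E|Y_{\mathbf i}|^s)$. This is finite, because $s_1>s$ and $pmH^s\le1$ at every level. A window is unmodified with positive probability, so $\inf_Df>0$.

*Assumption 4.* Let $F$ be a union of two windows, and let $p_F$ be the density of one level on $F$. The set $F$ meets the windows of at most two centers. Let $\bar p_F$ be the density on $F$, given the seeds and their signs, when no seed is special. It is a product of uniformly bounded densities, and $\bar p_F\le CH^{2s_1}\prod_Fg$.

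Making one or both of the relevant seeds special gives a density at most $C\bar p_F/v$. Indeed, for each $k\le\ell$, at most two sites of $F$ have the form $\mathbf c+\mathbf e_k$. Their new values have joint density at most $Cb^{-d}$, and they lie in $[-1,1]^d$, where $g\ge c$. Different values of $k$ are independent.

In Case A, $F$ is modified with probability at most $Cpm$, so (5.4) gives $\frac12\prod_Fg\le p_F\le2\prod_Fg$. In Case B, given the seeds and signs, a relevant seed is special with probability at most $2v$. So $\frac12E\bar p_F\le p_F\le CE\bar p_F$.

In both cases $p_F$ is comparable to a mixture of products of uniformly bounded densities. Its marginals therefore satisfy $p_{F'}\le Cp_{F''}$ whenever $F''\subset F'\subset F$. This inequality passes to products over at most $2\ell+2$ levels, and then to the mixture over the labels. Thus any variables of $X_F$ have a bounded conditional density given any others. This proves Assumption 4, and also Assumptions 3 and 6 of CFT.

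*Failure of the rate.* Consider level $j$ and $n=n_j$. There are $(1-o(1))n$ positions for a seed whose centers would all lie in $I_{\mathbf n}$. Each holds a special seed with probability $1/n$. The probability that one of them holds an inactive special seed is at most $Cpm\to0$. So with probability tending to $1-e^{-1}$, one of them holds an active special seed.

Take the first such seed, with marks $\varepsilon$ and $z$, and put $x=z+bu_0$. With probability tending to one, at least $m2^{-j(\ell+1)}/2$ of its centers have their whole window labeled $j$. Each of these contributes at least $c_0H$ to the quantity $Z$ of Lemma 5.1, and all other contributions are nonnegative. Thus $Z\ge n^{\mu+h-o(1)}$.

At most $\ell^2m$ terms of $f_{\mathbf n}$ involve $z$, and they contribute at most $Cm/(nv)\le C$. The other terms form a function that is independent of $z$ and has integral at most one. Since $z$ has a bounded density, the value of this function at $x$ has bounded expectation. So $f_{\mathbf n}(x)\le\log n$ with probability tending to one. Hence (5.1) holds with probability bounded away from zero when $2\eta<\mu+h-a$, and (2.4) follows. □

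**Proof of Theorem 2.2(iii).** Choose $0<\epsilon<1-\delta$ with $\tilde k(1-\epsilon)>\tau$. Next choose an even integer $\kappa\ge2\ell+2$ with $\kappa\epsilon/4>\tau+3$, and then $0<h<\min(\epsilon/4,\delta/\kappa)$. Put

$$\omega=n^h,\qquad p=1/n,\qquad L=\lfloor n^{1/N}/(2\Delta_0)\rfloor.$$

The coordinates of the background are i.i.d., with an even Lipschitz density that has bounded support and is positive on $[-3,3]$.

Take $M\asymp1/v$ disjoint cells $z_l+b\Gamma\subset[-1/2,1/2]^{\tilde d}$. A center is *eligible for $l$* if its background regressor lies in cell $l$ and its background response has modulus in $[2,3]$. Given the seeds, these events are independent over centers, with probability between $c_1v$ and $Cv$. Put $\nu=\lfloor c_1mv/2\rfloor\asymp nv$ and $\pi=1/M$. Lemma 5.2 applies for large $n$.

For each seed and each cell, independently, toss a coin with success probability $\pi$. Draw a sign vector $\sigma$ from $P_\vartheta$ on success and from $P'$ otherwise, and draw a fair sign $\varepsilon$. If the seed is active and has at least $\nu$ centers eligible for the cell, select the first $\nu$ in lexicographic order. Replace the signs of their responses by $\varepsilon\sigma$.

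The signs that are replaced were fair, and independent of everything used in the selection. By Lemma 5.2(a), any $\kappa$ variables of a level are therefore i.i.d. with the background law. The same holds for $X$, by conditioning on the labels. So Assumptions 2–4 hold and $r\equiv0$.

*Mixing.* Let $F=S\cup S'$ have $q\le n^{1-\epsilon}$ sites. Given the seeds, at most $q$ active seeds have a center in $F$. For such a seed and any cell, the number of selected sites in $F$ is dominated by a binomial variable with parameters $q$ and $Cv$. Its moment of order $\kappa/2$ is at most $C(1+qv)^{\kappa/2}$. By Lemma 5.2(b), the total variation distance between the law of the level on $F$ and the i.i.d. law is at most

$$CqM\{\omega^2(1+qv)/\nu\}^{\kappa/2}\le n^{2-\kappa\epsilon/4+o(1)}\le n^{-\tau-1}.$$

Hence $\beta_j\le3n^{-\tau-1}$. If instead $q>n^{1-\epsilon}$, then $\beta_j\le1\le q^{\tilde k}n^{-\tilde k(1-\epsilon)}$. In both cases, for $n_j$ large,

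$$\beta_j(S,S')\le2^{-j}q^{\tilde k}n^{-\tau}I\{\mathrm{dist}(S,S')\le Cn^{1/N}\}.$$

With (5.3), this gives (2.2).

*Failure of the rate.* Consider level $j$ and $n=n_j$. With probability at least $c$, the cube $[1,n^{1/N}/2]^N$ contains exactly one seed and that seed is active. Its centers then lie in $I_{\mathbf n}$. With probability at least $1-e^{-1}$, one of its $M$ coins succeeds. Let $l$ be the first successful cell, and put $x=z_l+bu_0$.

Eligibility, the labels and all kernel weights on $D$ are independent of the coins and the new signs. Since $\sup_yEf_{\mathbf n}(y)\le C$, we get $f_{\mathbf n}(x)\le\log n$ with conditional probability tending to one. Also with conditional probability tending to one, $\nu$ centers are selected for cell $l$, and at least $\nu2^{-j(\ell+1)}/2$ of them have their whole window labeled $j$.

For the sign $\varepsilon$ of this seed and cell, the quantity in Lemma 5.1 is $Z=\sum_{\mathbf c}w_{\mathbf c}\sigma_{\mathbf c}$. The sum runs over the selected centers, and

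$$w_{\mathbf c}=I\{\Lambda_{\mathbf c}=j\}\,|Y_{\mathbf c}|\,K\{(x-X_{(\mathbf c)})/b\}\in[0,C],\qquad\sum_{\mathbf c}w_{\mathbf c}\ge\nu n^{-o(1)}.$$

Given the weights and the coins, the $\sigma_{\mathbf c}$ are independent with mean $\omega\nu^{-1/2}$. By Chebyshev's inequality, with probability tending to one,

$$Z\ge\nu^{1/2}(\omega n^{-o(1)}-\log n)\ge n^{a+h-o(1)}.$$

Hence (5.1) holds with probability bounded away from zero when $2\eta<h$, and (2.4) follows. □
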